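# Minimax Prediction of Stationary Processes from an Unbounded Past with I.I.D. Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of a known stationary process whose data blocks are independently replaced, with probability $\varepsilon$, by i.i.d. outliers of unknown law. If the process has finite variance and its block sequence is ergodic, the game in asymptotic mean-squared error has a saddle point, and one predictor sequence solves it for all $\varepsilon$. For blocks of size one and a purely nondeterministic Gaussian process, we find the exact coefficient of $\varepsilon\log(1/\varepsilon)$ in the value of the game as $\varepsilon\to0$. This second result assumes either that the reciprocal spectral density is integrable, or that the prediction error from $k$ clean data converges at rate $O(1/k)$. It covers all stationary Gaussian ARMA processes, invertible or not.

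## I. INTRODUCTION

The least-squares forecast of a Gaussian process is linear in the data, so one bad datum can ruin it. Protection can be sought through a game in which the designer selects a predictor and nature selects the law of the outliers. Papantoni-Kazakos, [15], treated this game for a Gaussian nominal process when all observations lie in a single block, which is either clean or entirely replaced. For longer records she proposed ad hoc operations and studied their robustness. In this paper the record grows without bound, and its blocks are contaminated independently.

The one-block game was studied further by Birmiwal and Papantoni-Kazakos, [2], and Birmiwal and Shen, [3]. Ruckdeschel, [17, Theorem 3.2], solved it for general nominal laws. His solution clips the nominal forecast itself, and for two or more observations it should replace the formula printed in [15]. He also explains why its optimality does not carry over to recursive use. For long records from state-space models, Schick and Mitter, [18], approximate the optimal filter for small $\varepsilon$ and a given outlier law. Chen, Koehler, Moitra and Yau, [5], allow adversarial values at random times. They bound a time-averaged excess loss by $\varepsilon\log(1/\varepsilon)$ times factors that depend on the system and the horizon. To our knowledge, neither a saddle point nor the sharp minimax error has been obtained for i.i.d. outliers and an unbounded past.

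Theorem 1 gives the saddle point, under finite variance and ergodicity of the blocks. Theorem 2, our main result, evaluates the game for small $\varepsilon$, blocks of size one, and the Gaussian processes described in the abstract. The value contains one term for outliers that have not yet been recognized and another for the data they destroy. Zeros of the spectral density can make the two terms comparable.

Several of our tools are borrowed. Learning the outlier law follows the empirical Bayes idea of Robbins, [16]; see Gemelos et al., [9], for minimax denoising with an uncertain channel. The interpolation formula is due to Nakazi, [14], and appears in the generality we need in Kasahara et al., [12]. The detection statistic is that of Fox, [8], and Chang et al., [4]. The critical amplitude $\sqrt{2\log(1/\varepsilon)}$ is familiar from sparse estimation (Donoho et al., [6]), and the order $\varepsilon\log(1/\varepsilon)$ from the filtering of rare jumps (Khasminskii and Zeitouni, [13]).

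Section II formalizes the game. Section III states the theorems and describes the operations. Section IV treats special Gaussian processes, and Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

The *nominal process* $\{X_t\}_{t\in\mathbb Z}$ is real and stationary, with known law, zero mean and variance $\gamma<\infty$. Given $m\ge1$, put $\xi_k=X_{(k-1)m+1}^{km}$. The observations are

$$Y_{(k-1)m+1}^{km}=(1-V_k)\xi_k+V_kZ_k. \tag{1}$$

Here the $V_k\in\{0,1\}$ are i.i.d. with $P(V_k=1)=\varepsilon$, the $Z_k$ are i.i.d. with an arbitrary law $Q$ on $\mathbb R^m$, and $X,V,Z$ are independent. For a predictor sequence $g=\{g_t\}$, define

$$e_t(\varepsilon,Q,g)=E[X_t-g_t(Y_1^{t-1})]^2,\qquad e(\varepsilon,Q,g)=\limsup_{t\to\infty}e_t(\varepsilon,Q,g).$$

The best error when $(\varepsilon,Q)$ is known, and its worst case, are

$$r(\varepsilon,Q)=\limsup_{t\to\infty}E\big[X_t-E(X_t\mid Y_1^{t-1})\big]^2,\qquad r^*(\varepsilon)=\sup_Q r(\varepsilon,Q).$$

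A pair $(Q^*,g^*)$ is a *saddle point* if

$$e(\varepsilon,Q,g^*)\le e(\varepsilon,Q^*,g^*)\le e(\varepsilon,Q^*,g)\quad\text{for all }Q,g. \tag{2}$$

We use a coupling form of Hampel's notion of robustness, [10]. A sequence $g$ is *qualitatively robust* if for each $\eta>0$ there is $\zeta>0$ such that, for every process $Y'$ defined jointly with $X$,

$$\sup_sP(|Y'_s-X_s|>\zeta)\le\zeta\quad\Longrightarrow\quad\sup_tE[g_t(Y')-g_t(X)]^2\le\eta.$$

Suppose now that $X$ is Gaussian, with a spectral density $f$ such that $\log f$ is integrable. Spectral integrals are taken with respect to $d\omega/2\pi$. The Wold representation is $X_t=\sum_{i\ge0}h_iW_{t-i}$, with $h_0=1$ and i.i.d. $N(0,\sigma^2)$ innovations. Define

$$\Big(\sum_ih_iz^i\Big)^{-1}=\sum_{j\ge0}c_jz^j,\qquad C_k=\sum_{j=0}^kc_j^2,\qquad K=\sup_{k\ge1}\frac{C_k-1}{C_{k-1}}. \tag{3}$$

The numbers $a_j=-c_j$, $j\ge1$, are the autoregressive coefficients. Lemma 1 below implies $K\le\gamma/\sigma^2$.

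Let $M_t=X_t-W_t$ be the forecast from the clean infinite past. Let $M_t^{(k)}(y)=\sum_{j=1}^ka_{k,j}y_{t-j}$ be the nominally optimal predictor of order $k$, with $M^{(0)}_t=0$. Then

$$\rho_k=\sigma^{-2}E[M_t-M_t^{(k)}(X)]^2$$

decreases to zero. We will need one of two conditions:

**(A)** $C_\infty<\infty$. Equivalently, $1/f$ is integrable.

**(B)** $\rho_k=O(1/k)$.

Condition (A) requires no smoothness or boundedness of $f$. Condition (B) is classical for every stationary ARMA process, including those with moving-average roots on the unit circle; see the survey [1, Section 4]. Throughout, $L=\log(1/\varepsilon)$.

## III. MINIMAX PREDICTION OPERATIONS

### Solution of the Game

**Theorem 1.** *Let $X$ be stationary with zero mean and finite variance, and let $\{\xi_k\}$ be ergodic. There is a sequence $g^*$, depending only on $m$ and the nominal law, such that the following hold for every $\varepsilon\in[0,1]$.*

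*(a) $e(\varepsilon,Q,g^*)=r(\varepsilon,Q)$ for every $Q$.*

*(b) Some law $Q_\varepsilon$ attains $r^*(\varepsilon)$. The pair $(Q_\varepsilon,g^*)$ satisfies (2), and*
$$\limsup_{t\to\infty}\,\sup_Qe_t(\varepsilon,Q,g^*)=r^*(\varepsilon).$$

*Moreover, for each $\varepsilon$ and $\eta>0$ there is a uniformly bounded, qualitatively robust sequence $g$ with $\limsup_t\sup_Qe_t(\varepsilon,Q,g)\le r^*(\varepsilon)+\eta$.*

Thus $g^*$ loses nothing asymptotically when outliers are absent. The proof also covers outliers of infinite amplitude. Since $r\le\gamma$, the breakdown point of $g^*$ in the sense of [15] is one. We do not claim that $g^*$ itself is qualitatively robust.

### Value of the Game

**Theorem 2.** *Let $m=1$, and let $X$ be zero mean, stationary and Gaussian, with a spectral density whose logarithm is integrable. Assume (A) or (B). Then, as $\varepsilon\to0$,*

$$\frac{r^*(\varepsilon)}{\sigma^2}=1+2K\varepsilon\log\frac1\varepsilon+\varepsilon\log C_{\lfloor1/\varepsilon\rfloor}+o\Big(\varepsilon\log\frac1\varepsilon\Big). \tag{4}$$

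The terms have the following meaning. An outlier whose squared size is just below $2\sigma^2L/C_{k-1}$ stays hidden through $k$ forecasts. Its total cost during that time is its squared size times $a_1^2+\dots+a_k^2=C_k-1$. Nature selects the worst $k$, which gives $K$. The term $\varepsilon\log C_{\lfloor1/\varepsilon\rfloor}$ would be paid even if the outlier positions were known. It is negligible under (A).

### Construction for Theorem 2, Step 1: Recent Outliers

By scaling, take $\sigma=1$. Fix $\eta\in(0,1/4)$. For $0\le k\le n$, define

$$T_{s,k}(y)=C_k^{-1/2}\sum_{i=0}^kc_i\big[y_{s+i}-M_{s+i}^{(n)}(y)\big]. \tag{5}$$

This statistic tests for an outlier at time $s$, and it depends only on $y_{s-n}^{s+k}$.

If $C_\infty<\infty$, take $n=\lceil\sqrt L\rceil$, and let $p\le n$ tend to infinity so slowly that $p\rho_n\to0$. If $C_\infty=\infty$, so that (B) holds, take $p=\lceil L^3\rceil$ and $n=\lceil L^4\rceil$. In both cases,

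$$(p+1)\rho_n\to0,\qquad n=O(L^4),\qquad(\log n)\sum_{k<4n}\rho_k=o(L). \tag{6}$$

An *alarm* occurs at time $u$ if

$$\max_{0\le k\le p}|T_{u-k,k}(Y)|>(1+\eta)\sqrt{2L}.$$

A time $t>6n$ is *quiet* if $[t-4n,t-1]$ contains no alarm. Let $\psi$ denote clipping to $[-\lambda,\lambda]$, where $\lambda^2=40\gamma L$. Set

$$b_t=\begin{cases}\psi\big(M_t^{(p)}(Y)\big),&t\text{ quiet},\\[2pt] \psi\big(M_t^{(t-1-u)}(Y)\big),&u\text{ the earliest alarm in }[t-4n,t-1].\end{cases} \tag{7}$$

After an alarm, this predictor restarts from the later data. It does not have to locate the outlier.

### Construction for Theorem 2, Step 2: Old Outliers

A memory of length $p$ is too short to attain (4). At quiet times we therefore use a forecast $F_t$ with longer memory:

$$G_t=\psi(F_t)\ \text{ if $t$ is quiet},\qquad G_t=b_t\ \text{ otherwise}. \tag{8}$$

If $C_\infty<\infty$, then $F_t$ is a linear filter whose old inputs are clipped. If $C_\infty=\infty$, then $F_t$ is told the outlier positions at lags greater than $p$, and an information inequality bounds the worth of that knowledge. These operations serve to bound $r(\varepsilon,Q)$ and may depend on $Q$. By Theorem 1, the same bounds hold for $g^*$.

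## IV. GAUSSIAN AUTOREGRESSIVE AND MOVING-AVERAGE PROCESSES

Let $m=1$. In each case below, (4) takes the form $r^*(\varepsilon)/\sigma^2=1+(\Gamma+o(1))\varepsilon L$.

**First-order autoregression.** If $X_t=\alpha X_{t-1}+W_t$ with $0<|\alpha|<1$, then $\Gamma=2\alpha^2$.

**First-order moving average.** If $X_t=W_t-\vartheta W_{t-1}$ with $|\vartheta|\le1$, then $c_j=\vartheta^j$ and $K=\vartheta^2$. Hence

$$\Gamma=2\vartheta^2\quad(|\vartheta|<1),\qquad\Gamma=3\quad(|\vartheta|=1).$$

The coefficient jumps at the boundary of invertibility.

**Spectral zeros of higher order.** Let $f(\omega)=\sigma^2|1-e^{i\omega}|^{2d}$, with $d\ge1/2$. The partial autocorrelation at lag $k$ is $-d/(k+d)$. This is Hosking's formula, [11], which extends to these $d$ because both sides are rational in $d$. Thus (B) holds.

Here $c_j/c_{j-1}=(j+d-1)/j$, so $C_\infty=\infty$ and $\log C_k=(2d-1+o(1))\log k$. For $d\le1$ we have $c_j\le1$, which gives $K=1$. For $d\ge1$ we have $c_j\le dc_{j-1}$, with equality at $j=1$, which gives $K=d^2$. Therefore

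$$\Gamma=2\max(1,d^2)+2d-1.$$

### Comparisons

For the first-order autoregression and $m=1$, the operation in [15] uses only $Y_{t-1}$. For any such predictor, the lower-bound argument in the Appendix applies with $k=1$ and no conditioning. The variance $\gamma=\sigma^2/(1-\alpha^2)$ then replaces $\sigma^2$. Whatever its threshold, the worst-case excess error of that operation is therefore asymptotically at least $1/(1-\alpha^2)$ times the minimax excess.

The common law of the outliers matters. Suppose instead that nature knows the prediction time and may select a different law for each lag. The same argument, with squared amplitude $2(1-\eta)\sigma^2L/C_{j-1}$ at lag $j$, gives a coefficient of at least

$$2\sum_{j\ge1}a_j^2/C_{j-1}\ \ge\ 2\log C_\infty .$$

This is infinite when (A) fails. In that case (4) cannot follow from a bound that holds at each time against adversarial outlier values.

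## V. CONCLUSIONS

For finite-variance processes with ergodic blocks, the prediction game with i.i.d. outliers has an asymptotic saddle point at every contamination level. Qualitatively robust operations come arbitrarily close to its value. For Gaussian processes satisfying (A) or (B), and $m=1$, the autoregressive coefficients determine that value through (4). We have not obtained a convergence rate in Theorem 1, or a closed form for the value at fixed $\varepsilon$ or for $m>1$.

## APPENDIX

### Proof of Theorem 1

If the blocks $\xi_k$ are independent, stationarity makes the past and future independent across every cut. Then $X$ is i.i.d., and $g=0$ proves all claims. Assume that the blocks are not independent.

Let $\Theta$ be the weakly compact set of measures of mass at most one on $[-\infty,\infty]^m$. Use the parameter $\nu=\varepsilon Q\in\Theta$. Given $X$, the observed blocks $\tilde\xi_k$ are independent, with laws $(1-\varepsilon)\delta_{\xi_k}+\nu$.

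Call $\varphi$ a *window function* if it is a continuous real function of finitely many coordinates in $[-\infty,\infty]$. For such $\varphi$, the map $(\nu,x)\mapsto E_\nu(\varphi\mid X=x)$ is jointly continuous. Hence $E_\nu\varphi$ is continuous in $\nu$, and so is the mean-squared error of $\varphi$ as a predictor.

*Identification.* Conditioning on $X$ gives, for finite $I$ and continuous $\varphi_k$,

$$E_\nu\prod_{k\in I}\big[\varphi_k(\tilde\xi_k)-E_\nu\varphi_k(\tilde\xi_k)\big]=(1-\varepsilon)^{|I|}E\prod_{k\in I}\big[\varphi_k(\xi_k)-E\varphi_k(\xi_k)\big].$$

The last expectation is nonzero for some choice with $|I|\ge2$, since otherwise the blocks would be independent. Thus the law of $Y$ determines $\varepsilon$, and its one-block marginal then determines $\nu$. By the Stone–Weierstrass theorem, polynomials in the moments $E_\nu\varphi$ are dense in $C(\Theta)$.

*Estimation.* Consider the average of $\varphi$ over $N$ successive block shifts. Given $X$, its variance is $O(1/N)$, uniformly in $\nu$. Its conditional mean is an ergodic average of $x\mapsto E_\nu(\varphi\mid X=x)$. As $\nu$ varies, these functions form a compact set in the supremum norm. Apply the mean ergodic theorem to finite nets of this set. It follows that the average converges to $E_\nu\varphi$ in mean square, uniformly on $\Theta$.

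*Construction.* List window functions $u_1,u_2,\dots$ of the most recent observations, uniformly dense for each window length. Let $\ell_i^s(\nu)$ be the error of $u_i$ at large times $t\equiv s\pmod m$. Continuous functions are dense in $L^2$ of each window law. So the conditional-mean error along this residue class decreases to $\inf_i\ell_i^s(\nu)$. Consequently the continuous functions

$$r^{(k)}=\max_s\min_{i\le k}\ell_i^s$$

decrease to $r$ on $\Theta$.

Fix $k$. Choose continuous probability weights $w_i^s(\nu)$, $i\le k$, such that $\sum_iw_i^s\ell_i^s\le r^{(k)}+1/k$. Weights proportional to $\exp(-k^2\ell_i^s)$ suffice. By convexity, the error of $\sum_iw_i^su_i$ obeys the same bound.

Approximate the weights uniformly by polynomials in finitely many moments, and replace those moments by averages over the completed blocks. Predict zero until all windows are available. For a sufficiently close approximation, this gives a uniformly bounded sequence $g^{(k)}$ and a time $t_k$ such that

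$$e_t(\nu,g^{(k)})\le r^{(k)}(\nu)+3/k\qquad(\nu\in\Theta,\ t\ge t_k). \tag{A.1}$$

Take the $t_k$ strictly increasing. Set $g_t^*=g_t^{(k)}$ for $t_k\le t<t_{k+1}$, and $g^*_t=0$ for $t<t_1$. This proves (a).

*The least favorable law.* On the compact set of measures of mass $\varepsilon$, the decreasing limit $r$ is upper semicontinuous. It attains its maximum, and $\max r^{(k)}\downarrow\max r$.

Take a maximizer and replace every infinite observation by zero. The result is model (1) with a law $Q_\varepsilon$ on $\mathbb R^m$. Processing the observations cannot reduce $r$, so $Q_\varepsilon$ is also a maximizer. Together with (a) and (A.1), this proves (b). It also gives the error bound in the last assertion, with $g=g^{(k)}$ and $k$ large.

*Robustness.* The predictor $g_t^{(k)}$ is one of finitely many fixed polynomials in window functions and their averages. Window functions are bounded and uniformly continuous. If $\sup_sP(|Y'_s-X_s|>\zeta)\le\zeta$, each argument therefore changes in mean square by an amount that tends to zero with $\zeta$, uniformly in $t$. Hence $g^{(k)}$ is qualitatively robust. ∎

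### Lemmas for Theorem 2

Take $\sigma=1$. Since $W_t$ is independent of the past, the excess error of a predictor $g_t$ is $E(M_t-g_t)^2$. The symbols $O$ and $o$ refer to $\varepsilon\to0$, with the nominal law and $\eta$ fixed. They are uniform in $Q$ and in all $t$ beyond a time that may depend on $\varepsilon$.

**Lemma 1** (see [12], [14])**.** *Let $\mathcal H_j$ be the closed span of $\{X_s:s<t,\ s\ne t-j\}$. The squared distance from $X_{t-j}$ to $\mathcal H_j$ is $1/C_{j-1}$, and $M_t-a_jX_{t-j}\in\mathcal H_j$. Consequently, for any finite sum,*

$$(\beta_j-a_j)^2\le C_{j-1}\,E\Big(M_t-\sum_{i\ge1}\beta_iX_{t-i}\Big)^2. \tag{A.2}$$

*In particular, $C_j/C_{j-1}-1=a_j^2/C_{j-1}\le\rho_{j-1}$.*

*Proof.* Put $w=\sum_{i=0}^{j-1}c_iW_{t-j+i}$, which lies in the closed span of the past. The sequences $c$ and $h$ are convolution inverses. Hence $EwX_s=\mathbf 1\{s=t-j\}$ for $s<t$, and $EwM_t=-c_j=a_j$. So $w$ spans the orthogonal complement of $\mathcal H_j$ in the past. As $Ew^2=C_{j-1}$, the first two claims and (A.2) follow. For the last claim, apply (A.2) to $M_t^{(j-1)}$. ∎

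**Lemma 2.** *Let $0\le k\le n$ and $\kappa\ge\sqrt{(k+1)\rho_n}$. Then $T_{s,k}(X)$ is centered Gaussian with standard deviation at most $1+\kappa$. The coefficient of $y_s$ in $T_{s,k}(y)$ is at least $(1-\kappa)\sqrt{C_k}$.*

*Proof.* At $y=X$, the bracket in (5) is $W_{s+i}$ plus a variable of variance $\rho_n$. Since $\sum_{i\le k}|c_i|\le\sqrt{(k+1)C_k}$, the triangle inequality gives the first claim. By (A.2), the coefficient of $y_s$ in that bracket differs from $c_i$ by at most $\sqrt{C_k\rho_n}$. The same bound on $\sum|c_i|$ gives the second claim. ∎

Let $D_{\rm er}$ be the least mean-squared error in estimating $M_t$ from $V$ and $\{X_s:s<t,\ V_s=0\}$. It is the decreasing limit of the corresponding finite-past errors.

**Lemma 3.** *Under (B), $D_{\rm er}\le\varepsilon\log C_{\lfloor1/\varepsilon\rfloor}+o(\varepsilon L)=O(\varepsilon L)$. Also, for fixed $k$ and uniformly over functions $g$ of the past of $(Y,V)$,*

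$$E\big[(M_t-g)^2;\,V_{t-1}=\dots=V_{t-k}=0\big]\ge\varepsilon\log C_{\lfloor1/\varepsilon\rfloor}-o(\varepsilon L). \tag{A.3}$$

*Proof.* Put $N=\lfloor1/(\varepsilon\sqrt L)\rfloor$ and $N'=\lfloor N/L\rfloor$. Lemma 1 and (B) give $a_j^2/C_{j-1}=O(1/j)$ and $a_j^2/C_{j-1}=\log(C_j/C_{j-1})+O(j^{-2})$. Thus

$$\sum_{j\le N'}a_j^2/C_{j-1}=\log C_{\lfloor1/\varepsilon\rfloor}+O(\log L)=O(L). \tag{A.4}$$

The most recent outlier has lag $j$ with probability $\varepsilon(1-\varepsilon)^{j-1}$. On that event $X_{t-j}$ is unobserved, so the conditional error is at least $a_j^2/C_{j-1}$ by Lemma 1. Summing over $k<j\le N'$ proves (A.3).

On the same event, the optimal conditional error is at most $\rho_{j-1}=O(1/j)$. Lags $j>N'$ therefore contribute $O(\varepsilon\log L)$ to $D_{\rm er}$. Lags $j\le N'$ accompanied by a second outlier within lag $2N$ contribute $O(\varepsilon L\cdot N\varepsilon)=O(\varepsilon\sqrt L)$.

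In the remaining case, use (5) with $n=N$. Subtract from $M_t^{(N)}(X)$ the multiple of $T_{t-j,j-1}(X)$ that cancels $X_{t-j}$. The result uses only available data. By (A.2) and Lemma 2, with $\kappa^2=N'\rho_N=O(1/L)$, its root mean-squared error is at most

$$\sqrt{\rho_N}+\frac{1+\kappa}{1-\kappa}\Big(\frac{|a_j|}{\sqrt{C_{j-1}}}+\sqrt{\rho_N}\Big).$$

By Minkowski's inequality and (A.4), the squares sum over $j\le N'$ to at most $\log C_{\lfloor1/\varepsilon\rfloor}+o(L)$. ∎

From now on $p,n$ are as in (6), and $\kappa=\sqrt{(p+1)\rho_n}\to0$. Put

$$\Lambda=2(1+3\eta)^2L,\qquad\delta=Z_0-X_0,\qquad\Phi(\delta)=\delta^2\sum_{j=1}^pa_j^2\,\mathbf 1\{\delta^2C_{j-1}\le\Lambda\}.$$

If $k$ is the last index whose indicator equals one, then $\Phi(\delta)=\delta^2(C_k-1)$. If there is no such index, then $\Phi(\delta)=0$. Hence

$$\Phi(\delta)\le K\Lambda. \tag{A.5}$$

Call an event *negligible* if its probability is $O(\varepsilon^{1+c})$ for some $c>0$. For a predictor bounded by $\lambda$, such an event contributes $o(\varepsilon)$ to the excess error. Indeed, the loss is at most $4\lambda^2+4M_t^2\mathbf 1\{|M_t|>\lambda\}$.

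**Lemma 4.** *Suppose that*
$$F_t=M_t-R_t+\sum_{j=1}^p\beta_j(Y_{t-j}-X_{t-j}),$$
*where $(R_t,\beta_1,\dots,\beta_p)$ is independent of $V_{t-p}^{t-1}$. Suppose also that $ER_t^2$ and $\max_{j\le p}E(\beta_j-a_j)^2/C_{j-1}$ are $O(\varepsilon L)$. Then the predictor (8) satisfies*

$$E(M_t-G_t)^2\le ER_t^2+(1+\eta)\varepsilon E\Phi(\delta)+o(\varepsilon L). \tag{A.6}$$

*Proof.* By Lemma 2, (6) and union bounds, the following events are negligible, and we discard them:

- two or more outliers occur in $[t-6n,t-1]$;
- the clean sequence $X$ raises an alarm in $[t-4n,t-1]$;
- for some $j\le p$, both $V_{t-j}=1$ and $|T_{t-j,j-1}(X)|>\eta\sqrt{2L}$;
- $|M_t|>\lambda$.

Outside the last event, clipping cannot increase the loss. All alarms relevant to time $t$ depend only on data in $[t-6n,t-1]$.

*Times that are not quiet.* There is exactly one outlier in this interval, at $s=t-j$ with $j\le6n$. The earliest relevant alarm $u$ lies in $[s,s+2n]$. So (7) uses only clean data, with order $k=t-1-u<4n$.

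If $j>4n$, then $k\ge2n$. If $j\le4n$, then $u$ is the first alarm at or after $s$ for the sequence obtained from $X$ by replacing only $X_s$ with $Z_s$. Shift $s$ to zero and call this alarm time $u_0$. It does not depend on $j$, and $k=j-1-u_0$.

Define, with $0/0=0$,

$$\Xi=\max_{1\le j\le6n,\ 0\le k<4n}\big[M_j-M_j^{(k)}(X)\big]^2/\rho_k.$$

This is a maximum of $O(n^2)$ squared standard normal variables, so $E\Xi=O(\log n)$. Sum over $j$, using stationarity and the independence of $V$ from $(X,Z)$. By (6), the total contribution is at most

$$\varepsilon\,E\Xi\,\Big(\sum_{k<4n}\rho_k+2n\rho_{2n}\Big)=o(\varepsilon L).$$

*Quiet times.* If the last $p$ data are clean, the loss is at most $R_t^2$. Otherwise there is one outlier, at a lag $j\le p$. Write $\delta_j=Z_{t-j}-X_{t-j}$. There is no alarm at $t-1$, so Lemma 2 gives $(1-\kappa)|\delta_j|\sqrt{C_{j-1}}\le(1+2\eta)\sqrt{2L}$. For small $\varepsilon$, therefore,

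$$\delta_j^2C_{j-1}\le\Lambda. \tag{A.7}$$

The loss is at most $(R_t-\beta_j\delta_j)^2$, which is bounded by

$$(1+\eta)a_j^2\delta_j^2\,\mathbf 1\{\delta_j^2C_{j-1}\le\Lambda\}+2(1+\eta^{-1})\Big[R_t^2+\frac{\Lambda(\beta_j-a_j)^2}{C_{j-1}}\Big].$$

Each of the two terms is independent of $V_{t-j}$. Multiply by $V_{t-j}$, take expectations, and sum over $j\le p$. The result is $(1+\eta)\varepsilon E\Phi(\delta)+O(p\varepsilon^2L^2)$. ∎

The last two lemmas bound the worth of knowing the old outlier positions. Write

$$\mathcal F=\sigma(Y_1^{t-1}),\quad\hat M=E(M_t\mid\mathcal F),\quad D_t=E(M_t-\hat M)^2,$$
$$S_t=V_1^{t-p-1},\qquad J_t=I(S_t;Y_t\mid Y_1^{t-1}).$$

Mutual information $I$ and entropy $H$ are in nats. Note that $D_t\downarrow r(\varepsilon,Q)-1$.

**Lemma 5.** *Let $\tau=L^{-3/4}$, and let $\Delta$ be a function of $(S_t,Y_1^{t-1})$ with $|\Delta|\le\tau$. For small $\varepsilon$,*

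$$(1-\tau^2)D_t\le E(M_t-b_t-\Delta)^2+2(1+2\eta)J_t+O(\varepsilon^2).$$

*Proof.* Put $\tilde\Delta=\Delta-E(\Delta\mid\mathcal F)$. Since $b_t$ is $\mathcal F$-measurable and $W_t$ is independent of the past, orthogonality gives

$$E(M_t-b_t-\Delta)^2\ge D_t-2E[\tilde\Delta(X_t-\hat M)]+E\tilde\Delta^2. \tag{A.8}$$

Let $q=\psi(Y_t-\hat M)$. The variable $Z_t$ is independent of the past, so $E[\tilde\Delta\psi(Z_t-\hat M)]=0$. The Jensen and Cauchy–Schwarz inequalities give $Ee^{x(X_t-\hat M)}\le e^{2\gamma x^2}$ for real $x$. Hence clipping $X_t-\hat M$ changes it by $O(\varepsilon^2)$ in $L^1$. It follows that

$$E\tilde\Delta q=(1-\varepsilon)E[\tilde\Delta(X_t-\hat M)]+O(\varepsilon^2). \tag{A.9}$$

We also have

$$E(q^2\mid\mathcal F)\le1+\operatorname{Var}(M_t\mid\mathcal F)+\varepsilon\lambda^2,\qquad E(\tilde\Delta^2\mid\mathcal F)\le\tau^2.$$

The Donsker–Varadhan inequality, [7], states that $E_P\phi\le\mathrm{KL}(P\|P')+\log E_{P'}e^\phi$ for bounded $\phi$. Given $\mathcal F$, apply it to the joint law of $(S_t,Y_t)$ and the product of its marginals. Take $\phi=\theta\tilde\Delta q$, where $\theta=1-\eta$. Under the product law $\phi$ has mean zero, and $|\phi|\le2\tau\lambda$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ then yields

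$$\theta E\tilde\Delta q\le J_t+\tfrac12\theta^2e^{2\tau\lambda}\big[(1+\varepsilon\lambda^2)E\tilde\Delta^2+\tau^2D_t\big].$$

As $\tau\lambda\to0$, we have $\theta e^{2\tau\lambda}(1+\varepsilon\lambda^2)\le1-\varepsilon$ for small $\varepsilon$. With (A.9), this gives

$$2E[\tilde\Delta(X_t-\hat M)]\le2(1+2\eta)J_t+E\tilde\Delta^2+\tau^2D_t+O(\varepsilon^2).$$

Substitute this in (A.8). ∎

**Lemma 6.** $\displaystyle 2\liminf_{t\to\infty}J_t\le\varepsilon E(\Lambda-\delta^2C_p)_++10\eta\varepsilon L+o(\varepsilon L).$

*Proof.* Let $H^*=H(V_s\mid Y_{s-n}^{s+p})$, which does not depend on $s$. For $t>n+p$, the chain rule gives

$$H(S_{t+1}\mid Y_1^t)\le H(S_t\mid Y_1^{t-1})-J_t+H^*.$$

These entropies are finite and nonnegative. Summing over $t$ gives $\liminf_tJ_t\le H^*$.

To bound $H^*$, put $T=T_{s,p}(Y)$, and assign to $\{V_s=1\}$ the trial probability

$$\pi=\min\{n^{-2},\ \varepsilon e^{(1-\eta)T^2/2}\}.$$

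Entropy is at most cross-entropy, and $\pi\le1/2$. Hence

$$H^*\le E[V_s\log(1/\pi)]+2E[(1-V_s)\pi].$$

The second term is $O(\varepsilon)$. Indeed, a window with no outlier contributes at most $2\varepsilon Ee^{(1-\eta)T_{s,p}(X)^2/2}=O(\varepsilon)$, by Lemma 2. The other windows have probability $O(n\varepsilon)$, and $\pi\le n^{-2}$.

For the first term, use

$$\log(1/\pi)\le2\log n+\big(L-(1-\eta)T^2/2\big)_+.$$

Take $s=0$ and condition on $V_0=1$. With probability $1-o(1)$, the window contains no other outlier and $|T_{0,p}(X)|\le\eta\sqrt{2L}$. Put $x=\min\{1,|\delta|\sqrt{C_p/(2L)}\}$. On that event, Lemma 2 gives $|T|\ge(x-2\eta)\sqrt{2L}$ for small $\varepsilon$. Thus $(1-\eta)T^2/2\ge(x^2-5\eta)L$. Off that event, the positive part is at most $L$. Therefore

$$H^*\le\varepsilon E(L-\delta^2C_p/2)_++5\eta\varepsilon L+o(\varepsilon L).$$

The lemma follows because $\Lambda\ge2L$. ∎

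### Proof of Theorem 2

**Lower bound.** Fix $k$. Let $Q$ be uniform on $[z,z+1]$, where $z=\sqrt{2(1-\eta)L/C_{k-1}}$. Let $\Omega_0$ be the event that the last $k$ data are clean. For $1\le j\le k$, let $\Omega_j$ be the event that the only outlier among them is at lag $j$. For an arbitrary predictor $g$, put $\ell_j=E[(M_t-g)^2;\Omega_j]$. The events are disjoint, so

$$E(M_t-g)^2\ge(1-\eta)\ell_0+\sum_{j=1}^k\Big(\frac\eta k\ell_0+\ell_j\Big). \tag{A.10}$$

Fix $j$. Condition on $\{X_s:s<t,\ s\ne t-j\}$ and $\{(V_s,Z_s):s<t-k\}$. By Lemma 1, $X_{t-j}$ then has law $N(\mu,1/C_{j-1})$, and $M_t=a_jX_{t-j}+M'$ with $M'$ fixed. On both $\Omega_0$ and $\Omega_j$, the predictor is the same function $g(y)$ of $y=Y_{t-j}$.

Since $E\mu^2\le\gamma$, the event $|\mu|\le L^{1/4}$ has probability $1-o(1)$. On it, the conditional density of $X_{t-j}$ is at least $\varepsilon^{1-\eta/2}$ throughout $[z,z+1]$, for small $\varepsilon$. The conditional contribution to the $j$th summand in (A.10) is then at least

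$$(1-\varepsilon)^k\int_z^{z+1}\Big\{\frac\eta k\varepsilon^{1-\eta/2}\big[a_jy+M'-g(y)\big]^2+\varepsilon\big[a_j\mu+M'-g(y)\big]^2\Big\}dy.$$

For positive weights, $w_1x_1^2+w_2x_2^2\ge\frac{w_1w_2}{w_1+w_2}(x_1-x_2)^2$. Here $w_1/w_2\to\infty$, so the summand is at least $(1-o(1))\varepsilon a_j^2z^2$.

Bound $\ell_0$ by (A.3), which is trivially true under (A). This gives

$$r^*(\varepsilon)-1\ge(1-\eta)\Big[\varepsilon\log C_{\lfloor1/\varepsilon\rfloor}+2\varepsilon L\,\frac{C_k-1}{C_{k-1}}\Big]-o(\varepsilon L).$$

Since $\log C_{\lfloor1/\varepsilon\rfloor}=O(L)$, and $k$ and $\eta$ are arbitrary, the lower bound in (4) follows.

**Upper bound when $C_\infty<\infty$.** Here $\int\log f=0$ and $\int1/f=C_\infty$. Let $h_\varepsilon$ be the outer function with $|h_\varepsilon|^2=f+\varepsilon$ and $h_\varepsilon(0)>0$. Put $\chi=h_\varepsilon(0)/h_\varepsilon$. Then

$$\int|\chi|^2(f+\varepsilon)=h_\varepsilon(0)^2=\exp\int\log(1+\varepsilon/f)\le1+\varepsilon C_\infty+O(\varepsilon^2).$$

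Also $\chi(0)=1$ and $\sup|\chi|=O(\varepsilon^{-1/2})$.

Fejér means preserve the supremum bound and converge almost everywhere. So a Fejér mean $1-\sum_j\beta_jz^j$ of sufficiently high order satisfies the same integral bound. Expanding the integral, we get

$$E\Big(M_t-\sum_j\beta_jX_{t-j}\Big)^2+\varepsilon\sum_j\beta_j^2\le\varepsilon\sum_ja_j^2+O(\varepsilon^2). \tag{A.11}$$

By (A.2), $\beta_j-a_j=O(\sqrt\varepsilon)$ uniformly in $j$. As $p\to\infty$ and $p\varepsilon\to0$, we have $\sum_{j\le p}\beta_j^2\to\sum_ja_j^2$. Then (A.11) gives $\sum_{j>p}\beta_j^2\to0$.

Define

$$U_s=\frac{\psi(Y_s)-\varepsilon E\psi(Z_s)}{1-\varepsilon},\qquad F_t=\sum_{j\le p}\beta_jY_{t-j}+\sum_{j>p}\beta_jU_{t-j}.$$

This has the form required in Lemma 4, with

$$R_t=\Big(M_t-\sum_j\beta_jX_{t-j}\Big)-\sum_{j>p}\beta_j\big[U_{t-j}-\psi(X_{t-j})\big]-\sum_{j>p}\beta_j\big[\psi(X_{t-j})-X_{t-j}\big].$$

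The first term has mean square $O(\varepsilon)$. Given $X$, the brackets in the second term are independent and centered, with variance $O(\varepsilon L)$. That term therefore has mean square $o(\varepsilon L)$. The third term is a stationary sequence of variance $O(\varepsilon^{10})$ passed through a filter of gain $O(\varepsilon^{-1/2})$.

Hence $ER_t^2=o(\varepsilon L)$. Lemma 4 and (A.5) give

$$r(\varepsilon,Q)-1\le(1+\eta)K\Lambda\varepsilon+o(\varepsilon L),$$

uniformly in $Q$. As $\eta$ is arbitrary, (4) follows.

**Upper bound when $C_\infty=\infty$.** Condition (B) now holds. Also $K\ge1$, because $(C_k-1)/C_{k-1}\ge1-1/C_{k-1}$.

Given $S_t$, project $M_t$ on the last $p$ nominal data together with $\{X_s:1\le s<t-p,\ V_s=0\}$. Write the projection as $\sum_j\beta_jX_{t-j}$ and its error as $R_t$. Put $F_t=\sum_j\beta_jY_{t-j}$.

Given $S_t$, the error $R_t$ is centered Gaussian with variance at most $\rho_p$. For large $t$, we have $ER_t^2\le D_{\rm er}+\varepsilon=O(\varepsilon L)$. The pair $(R_t,\beta)$ depends only on $(X,S_t)$. Together with (A.2), these facts verify the hypotheses of Lemma 4.

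At a quiet time, outside the events discarded in that lemma,

$$F_t-M_t^{(p)}(Y)=\big[M_t-M_t^{(p)}(X)\big]-R_t+(\beta_j-a_{p,j})\delta_j.$$

The last term is present only if there is an outlier at a lag $j\le p$. By (A.2) and (A.7), its modulus is at most $2\sqrt{\rho_p\Lambda}=O(1/L)$. Given $S_t$, each of the first two terms is centered Gaussian with variance $O(L^{-3})$. Thus $|G_t-b_t|\le\tau=L^{-3/4}$ outside a negligible event.

Let $\Delta$ be $G_t-b_t$ clipped to $[-\tau,\tau]$. Then $b_t+\Delta$ is bounded by $\lambda$ and equals $G_t$ outside a negligible event. So it also satisfies (A.6). Apply Lemma 5, let $t\to\infty$ along a subsequence attaining $\liminf J_t$, and use Lemma 6:

$$(1-\tau^2)\big[r(\varepsilon,Q)-1\big]\le D_{\rm er}+(1+2\eta)\varepsilon E\big[\Phi(\delta)+(\Lambda-\delta^2C_p)_+\big]+15\eta\varepsilon L+o(\varepsilon L).$$

If $\delta^2C_p>\Lambda$, the bracket inside the expectation is at most $K\Lambda$, by (A.5). Otherwise it equals

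$$\delta^2(C_p-1)+\Lambda-\delta^2C_p=\Lambda-\delta^2\le K\Lambda.$$

This bound does not depend on $Q$. Insert the bound on $D_{\rm er}$ from Lemma 3. Since $\eta$ is arbitrary, we obtain the upper bound in (4). ∎
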